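\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}

\title[Complex zeros for Bergman point processes]{Complex zeros of Laplace transforms of Bergman determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the determinantal point process $\Lambda_k$ of the Bergman space with weight $e^{-k\phi}$, where $\phi$ is smooth and strictly plurisubharmonic on a bounded pseudoconvex domain in $\mathbb{C}^n$. For a $\phi$-admissible test function $u$ and $0\le t\le 1$, Eum showed that $k^{-n-1}\log\E[e^{-kt\langle u,\Lambda_k\rangle}]$ tends to a polynomial in $t$. We determine how far this extends to complex $t$. The convergence is uniform for $|\im t|=O(\sqrt{\log k/k})$, and no larger order works for all admissible $u$: we construct admissible $u$ for which the zeros of the Laplace transform fill the strip $0\le\re t\le1$ with an explicit density. For a Baire generic $C^s$ test function, $s\ge2$, supported in the closure of a fixed smooth subdomain, we also find the exact lower limit of the rescaled modulus of the first zero. It is expressed by a Ma\~n\'e critical value.
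\end{abstract}

\maketitle

\section{Introduction}

In \cite{Eum24}, Eum computed the limit of the scaled cumulant generating functions for the determinantal point processes (DPPs) of infinite dimensional weighted Bergman spaces. This is a noncompact counterpart of a theorem of Berman--Boucksom \cite{BB10}.

To state it, fix a bounded pseudoconvex domain $\Omega\subset\mathbb{C}^n$ and a weight $\phi$ in the class $SPSH(\Omega)$ of smooth strictly plurisubharmonic functions. Let $\Lambda_k$ be the DPP defined by the reproducing kernel $K_{k\phi}$ of $H(k\phi)=\mathcal{O}(\Omega)\cap L^2(e^{-k\phi}d\lambda)$, where $\lambda$ is Lebesgue measure. For a real function $u\in C_c(\Omega)$ put
\[
Z_k(t)=Z_k(t;u)=\E\left[e^{-kt\langle u,\Lambda_k\rangle}\right].
\]
A function $u\in C_c^\infty(\Omega)$ is \emph{$\phi$-admissible} if $\phi+u\in SPSH(\Omega)$. For such $u$ and $0\le t\le1$, the result of \cite{Eum24} reads
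\begin{equation}\label{eum}
\lim_{k\to\infty}\frac{\log Z_k(t)}{k^{n+1}}=F(t):=\frac{-t}{(n+1)!}\sum_{j=0}^n\int_\Omega u\,(dd^c(\phi+tu))^j\wedge(dd^c\phi)^{n-j},
\end{equation}
where $dd^c=\frac{i}{2\pi}\partial\bar\partial$. Eum later removed admissibility, for weights on Stein manifolds satisfying a growth condition, and deduced a large deviation principle \cite{Eum26}. In both papers $t$ and $u$ are real.

Now $Z_k$ is an entire function and $F$ is a polynomial. In the picture of Yang and Lee \cite{YL52}, singularities of the limit come from zeros of $Z_k$ approaching the real axis. As $F$ has no singularities, one may expect \eqref{eum} to persist in a complex neighborhood of $[0,1]$. This would control the cumulants of $\langle u,\Lambda_k\rangle$ of all orders at once.

In this note we show that this expectation is false, and that the limit of validity is the scale
\[
\delta_k=\sqrt{\log k/k}.
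\]
For every admissible $u$ and every $A$, the function $Z_k$ has no zeros within distance $A\delta_k$ of $[0,1]$ for large $k$, and \eqref{eum} holds uniformly there (Theorem \ref{strip}). On the other hand, given any $A_k\to\infty$, every nonzero admissible function can be approximated in $C^\infty$ by admissible $u$, independent of $k$, for which the zeros of $Z_k$ equidistribute in the strip $0\le \re t\le1$ down to the scale $A_k\delta_k$ (Theorem \ref{weyl}). Their density is $k^{n+1}F''(\re t)/2\pi$. For these $u$ the $L^1_{loc}$ limit of $k^{-n-1}\log|Z_k(t)|$ is $F(\re t)$ instead of $\re F(t)$.

For test functions of finite smoothness we obtain the sharp constant. Let $r_k(u)$ be the least modulus of a zero of $Z_k(\,\cdot\,;u)$, or $\infty$ if there is none. It is the radius of convergence of the cumulant series $\log Z_k$. Let $D\Subset\Omega$ be a smoothly bounded domain and $s\ge2$ an integer. Every nonzero $u$ in the $C^s$-closure of $C_c^\infty(D)$ satisfies
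\begin{equation}\label{sharp}
\liminf_{k\to\infty}\frac{r_k(u)}{\delta_k}\ge\frac{\sqrt{s-1}}{\Gamma(u)},\qquad \Gamma(u)=\sup_\gamma\frac{1}{\len\gamma}\int_\gamma\im\partial u,
\end{equation}
and equality holds for Baire generic $u$ (Theorem \ref{first}). Here $\gamma$ runs over closed curves in $D$, and length is measured by the Levi form of $\phi$. The number $\Gamma(u)^2/2$ is Ma\~n\'e's critical value for the magnetic potential $\im\partial u$; see \cite{CIPP98}.

Central limit theorems for smooth statistics of related processes \cite{RV07,Ber18} concern the much smaller scale $|t|\asymp k^{-(n+1)/2}$. See \cite{FL20} for complex parameters in the case of disk counting statistics of invariant processes, and \cite{BLS26} for recent work on cumulants. The closest earlier results known to us are those of Christ \cite{Chr03,Chr13}, who found the scale $\delta_k$ in the optimal off-diagonal decay of Bergman kernels with smooth real weights. Proposition \ref{kernel}(iii) is a version of his upper bound for complex weights. Our local reproducing formula follows the ideas of \cite{BBS08,HKSX16}. Deriving a density of zeros from a lower bound for a randomly perturbed determinant is the method of Hager--Sj\"ostrand \cite{HS08}. In our problem the perturbation must be real, sit in the exponent, and serve all $k$ at once.

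\section{Determinantal point process with a complex weight}

From now on $u\in C_c^2(\Omega)$ is real, $t=x+iy$, $\phi_t=\phi+tu$, and $k$ is large. The letters $C,c$ denote positive constants independent of $k$ and $t$. For $f,g\in H:=H(k\phi)$ we write
\[
B_t(f,g)=\int_\Omega f\bar g\,e^{-k\phi_t}d\lambda,\qquad \|f\|_x^2=B_x(f,f),\qquad |f|_x=|f|e^{-k\phi_x/2}.
\]
Since $\phi_t=\phi_x$ off $\supp u$,
\begin{equation}\label{coerc}
\|f\|_x^2\le |B_t(f,f)|+2\int_{\supp u}|f|_x^2\,d\lambda .
\end{equation}
After subtracting from $\phi_x$ its affine Taylor polynomial at $z$, the submean inequality for holomorphic $f$ gives
\begin{equation}\label{submean}
|f|_x^2(z)\le Ck^n\int_{|w-z|<k^{-1/2}}|f|_x^2\,d\lambda .
\end{equation}
This is uniform for $z$ in a compact set, $x$ bounded and $u$ bounded in $C^2$.

Let $T_b$ be the Toeplitz operator on $H$ with symbol $b$. If $b$ is bounded, complex valued and compactly supported, then $T_b$ is of trace class, and the Fredholm expansion gives $\E\prod_{z\in\Lambda_k}(1+b(z))=\det[I+T_b]$; see \cite{Eum24,Sim05}. In particular $Z_k(t)=\det T_{e^{-ktu}}$. Thus $Z_k(t)=0$ if and only if $B_t(f,\cdot)=0$ for some nonzero $f\in H$.

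When $Z_k(t)\ne0$, we imitate the formula of \cite{Eng08} for real weights and set $K_t(\cdot,w)=T_{e^{-ktu}}^{-1}K_{k\phi}(\cdot,w)$. Then $B_t(K_t(\cdot,w),g)=\overline{g(w)}$ for $g\in H$. We normalize this kernel by
\[
P_t(z,w)=k^{-n}K_t(z,w)\,e^{-k\phi_t(z)/2-k\phi_t(w)/2}.
\]

\begin{lemma}\label{rel}
Suppose $Z_k(t)\neq0$, and let $b$ be bounded and vanish outside a compact set $S\subset\Omega$. Let $\mathcal{K}$ be the operator on $L^2(S,d\lambda)$ with kernel $k^nP_t(z,w)b(w)$. Then $\mathcal K$ is of trace class, $\tr\mathcal K=k^n\int P_t(z,z)b\,d\lambda$, and
\begin{equation}\label{reldet}
\E\Big[e^{-kt\langle u,\Lambda_k\rangle}\prod_{z\in\Lambda_k}(1+b(z))\Big]=Z_k(t)\det[I+\mathcal K].
\end{equation}
In particular,
\begin{equation}\label{logder}
Z_k'(t)/Z_k(t)=-k^{n+1}\int_\Omega u(z)P_t(z,z)\,d\lambda(z).
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{reldet} equals $Z_k(t)\det[I+T_{e^{-ktu}}^{-1}T_{e^{-ktu}b}]$. The operator $T_{e^{-ktu}}^{-1}T_{e^{-ktu}b}$ is the restriction $H\to L^2(S)$ followed by $f\mapsto\int_S K_t(\cdot,w)bfe^{-k\phi_t}d\lambda(w)$. Both factors are Hilbert--Schmidt. Reversing their order and conjugating by $e^{-k\phi_t/2}$ gives $\mathcal K$, with the stated trace. For \eqref{logder}, take $b=e^{-k\sigma u}-1$ and differentiate at $\sigma=0$.
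\end{proof}

For real $x$, let $\E_x$ be the expectation tilted by $e^{-kx\langle u,\Lambda_k\rangle}/Z_k(x)$. By \eqref{reldet}, the tilted process is the DPP of $H(k\phi_x)$. Its intensity is at most $Ck^n$ on compact sets, by \eqref{submean}. We have $\det[I+T]\le e^{\tr T}$ for $T\ge0$, and $|\prod\omega_j-1|\le\sum|\omega_j-1|$ for unimodular $\omega_j$. Hence, for real bounded $v$ supported in a fixed compact set,
\begin{equation}\label{tilt}
\E_x e^{\langle v,\Lambda_k\rangle}\le\exp\big(Ck^ne^{\|v\|_\infty}\big),\qquad
\big|\E_xe^{i\langle v,\Lambda_k\rangle}-1\big|\le Ck^n\int_\Omega|e^{iv}-1|\,d\lambda .
\end{equation}

\section{Weighted Bergman kernel}

Put $|\xi|_z^2=\sum\phi_{i\bar j}(z)\xi_i\bar\xi_j$ and $\mu=\pi^{-n}\det[\partial\bar\partial\phi]$. Lengths of curves and norms of real one-forms refer to the metric $|\cdot|_z$. For $z\in\Omega$ let
\[
h(\xi)=\sum\phi_i(z)\xi_i+\tfrac12\sum\phi_{ij}(z)\xi_i\xi_j,\qquad \ell(\xi)=\sum u_i(z)\xi_i,\qquad \alpha_z(\xi)=\im\ell(\xi).
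\]
So $\alpha$ is the real one-form $\im\partial u$. By Taylor's formula,
\begin{equation}\label{taylor}
\phi_t(z+\xi)=\phi_t(z)+(h+t\ell)+(\bar h+t\bar\ell)+|\xi|_z^2+R,\qquad R=O(|\xi|^3+|t||\xi|^2).
\end{equation}
We also set
\[
\Phi_t(z,z+\xi)=i\im h(\xi)+it\alpha_z(\xi)+\tfrac12|\xi|_z^2,
\]
so that $|e^{-k\Phi_t}|=e^{ky\alpha_z(\xi)-k|\xi|_z^2/2}$. The following approximate reproducing formula is the basic tool.

\begin{lemma}\label{repro}
Fix a compact set $L\subset\Omega$, numbers $A>0$ and $0<\varepsilon<1/4$, and an integer $s\ge2$. For every small enough $\rho>0$, the following holds when $k$ is large and $|t|\le A\delta_k$. Let $z\in L$, and let $u$ be $C^s$ on $U_z=\{z+\xi:|\xi|_z\le\rho\}$. Then there is $g_z\in H$ such that for all $f\in H$
\begin{equation}\label{rep}
\big|f(z)e^{-k\phi_t(z)/2}-B_t(f,g_z)\big|\le k^{-\frac{s-1}2+\varepsilon}\,S_z(f)+e^{-ck}\|f\|_x,
\end{equation}
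where
\[
S_z(f)=\sup_{|\xi|_z\le\rho}|f|_x(z+\xi)\,e^{ky\alpha_z(\xi)-(1-\varepsilon)k|\xi|_z^2/2}.
\]
For $w\in L$, the function $\widetilde P_t(z,w)=k^{-n}\overline{g_z(w)}e^{-k\phi_t(w)/2}$ satisfies
\begin{enumerate}
\item[(a)] $\widetilde P_t(z,z)=\pi^{-n}\det[\partial\bar\partial\phi_t(z)]+O(k^{-3/4})$ if $s\ge3$;
\item[(b)] $\widetilde P_t(z,w)=(1+O(k^{-1/3}))\mu(z)e^{-k\Phi_t(z,w)}$ if $|z-w|=O(\delta_k)$;
\item[(c)] $|\widetilde P_t(z,w)|\le k^Ce^{-ck|z-w|^2}$.
\end{enumerate}
All estimates are uniform in $z$ as long as $\|u\|_{C^s(U_z)}$ is bounded.
\end{lemma}

\begin{proof}
Use linear coordinates in which $|\cdot|_z$ is Euclidean, and put $\zeta=\sqrt k\,\xi$ and $\tau=\sqrt k\,t=O(\sqrt{\log k})$. The measure $k^n\mu(z)d\lambda$ becomes $\pi^{-n}d\lambda(\zeta)$. Denoting homogeneous Taylor terms by superscripts,
\[
kR=\sum_{j=1}^{s-2}k^{-j/2}\big(\phi^{(j+2)}(\zeta)+\tau u^{(j+1)}(\zeta)\big)+O\big(k^{-\frac{s-1}2}(|\zeta|^{s+1}+|\tau||\zeta|^s)\big).
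\]
On $U_z$ the moduli of all these terms add up to at most $C(\rho+|t|)|\zeta|^2$, and so to at most $\varepsilon|\zeta|^2/8$ for small $\rho$ and large $k$. Taylor's formula for the exponential therefore gives polynomials $E_0=1,E_1,\dots$ in $(\tau,\zeta,\bar\zeta)$ with
\begin{equation}\label{expand}
e^{-kR}=\sum_{j=0}^{s-2}k^{-j/2}E_j+O\big(k^{-\frac{s-1}2}(1+|\tau|+|\zeta|)^Ce^{\varepsilon|\zeta|^2/8}\big).
\end{equation}

Let $\mathcal N$ be the space of polynomials $e^{|\zeta|^2}\sum_i\partial_{\bar\zeta_i}(q_ie^{-|\zeta|^2})$, with $q_i$ polynomials. Since $\zeta_iq\equiv\partial_{\bar\zeta_i}q$ modulo $\mathcal N$, every polynomial is congruent to one in $(\tau,\bar\zeta)$ alone. Starting from $p_0=1$, choose in this way $p_j(\tau,\bar\zeta)\equiv-\sum_{i<j}p_iE_{j-i}$, and put $p=\sum_{j=0}^{s-2}k^{-j/2}p_j$. Then
\begin{equation}\label{three}
p\,e^{-kR}=1+N+E,
\end{equation}
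where $N\in\mathcal N$ and $E$ is bounded like the remainder in \eqref{expand}. Also $|p-1|\le Ck^{-1/2}(1+|\tau|+|\zeta|)^C$.

Define a holomorphic function $G$ by $\overline G=k^n\mu(z)\,p\,e^{k(\phi_t(z)/2+\bar h+t\bar\ell)}$. By \eqref{taylor},
\begin{equation}\label{G}
k^{-n}\overline{G(w)}e^{-k\phi_t(w)/2}=\mu(z)\,p\,e^{-k\Phi_t(z,w)-kR/2}.
\end{equation}
Since $|ky\alpha_z(\xi)|\le C\sqrt{\log k}\,|\zeta|$, we get $|G|_x\le k^Ce^{-|\zeta|^2/4}$ on $U_z$.

Let $\chi$ be a radial cutoff supported in $U_z$ and equal to $1$ for $|\xi|_z\le\rho/2$. For large $k$ the weight $\phi_x$ is plurisubharmonic on $\Omega$. H\"ormander's theorem \cite{Hor65}, with the weight $k\phi_x+|w|^2$, gives a solution of $\bar\partial v=G\bar\partial\chi$ with $\|v\|_x\le C\|G\bar\partial\chi\|_x\le e^{-ck}$. Put $g_z=\chi G-v\in H$. Applying \eqref{submean} to $v$ where $|\xi|_z\le\rho/4$ and to $g_z$ elsewhere, we find $|v|_x\le e^{-ck}$ on $L$. So (b) and (c) follow from \eqref{G}.

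The Gaussian mean vanishes on $\mathcal N$ and evaluates polynomials in $\bar\zeta$ at $0$. Hence $p_1(\tau,0)$ is the Gaussian mean of $\phi^{(3)}+\tau u^{(2)}$, which is $\tau\sum u_{i\bar i}(z)$. Thus $p=1+t\sum u_{i\bar i}(z)+O(k^{-3/4})$ at $\zeta=0$. As $t^2=O(k^{-3/4})$, this proves (a).

It remains to prove \eqref{rep}. We have $|B_t(f,v)|\le e^{-ck}\|f\|_x$, and
\[
B_t(f,\chi G)=\pi^{-n}\int\chi\tilde f\,p\,e^{-kR}e^{-|\zeta|^2}d\lambda(\zeta),\qquad \tilde f=fe^{-k(\phi_t(z)/2+h+t\ell)}.
\]
The function $\tilde f$ is holomorphic, $\tilde f(0)=f(z)e^{-k\phi_t(z)/2}$, and by \eqref{taylor}
\[
|\tilde f|e^{-|\zeta|^2}=|f|_x(z+\xi)\,e^{ky\alpha_z(\xi)-|\zeta|^2/2+k\re R/2}\le S_z(f)e^{-\varepsilon|\zeta|^2/4}.
\]
Now insert \eqref{three}. The term $1$ contributes $\tilde f(0)+O(e^{-ck}S_z(f))$ by the mean value property. The term $N$ contributes $O(e^{-ck}S_z(f))$, because after integration by parts the derivative falls on $\chi$. The term $E$ contributes $O(k^{-(s-1)/2}(\log k)^CS_z(f))$.
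\end{proof}

The Gaussian factor in $S_z(f)$ is centered away from $z$. An exponential weight can partly compensate for this drift.

\begin{proposition}\label{free}
Let $u\in C^s_c(\Omega)$ with $s\ge2$, and let $0\le\psi\in C_c^\infty(\Omega)$. If
\[
A^2\sup_{\supp u}|\alpha-d\psi|^2<s-1,
\]
then for large $k$ the function $Z_k$ has no zeros in $|t|\le A\delta_k$.
\end{proposition}

\begin{proof}
Since $Z_k(\bar t)=\overline{Z_k(t)}$, we may assume $y\ge0$. Suppose $B_t(f,\cdot)=0$ and $\|f\|_x=1$. Put $f^*=|f|_xe^{ky\psi}$, and let $L\subset\Omega$ be a compact neighborhood of $\supp u\cup\supp\psi$. We have $\psi(z+\xi)-\psi(z)=d\psi_z(\xi)+O(|\xi|^2)$ and $y\to0$, so for $z\in L$
\begin{align*}
e^{ky\psi(z)}S_z(f)&\le\sup_{U_z}f^*\cdot\sup_\xi e^{ky(\alpha-d\psi)_z(\xi)-(1-2\varepsilon)k|\xi|_z^2/2}\\
&\le \sup_{U_z}f^*\cdot k^{A^2|\alpha-d\psi|^2(z)/(2-4\varepsilon)} .
\end{align*}
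Take $\varepsilon$ and $\rho$ small. If $U_z$ meets $\supp u$, then $U_z\subset L$, and \eqref{rep} with the hypothesis gives $f^*(z)\le k^{-\varepsilon}\sup_Lf^*+e^{-ck}$.

Otherwise $u=0$ on $U_z$, and Lemma \ref{repro} applies with $s$ replaced by a fixed integer as large as we like. This gives $f^*(z)\le k^{-n}\sup_{U_z}f^*+e^{-ck}$. On $U_z\setminus L$ we have $f^*=|f|_x\le Ck^{n/2}$ by \eqref{submean}.

Together, $\sup_Lf^*\le k^{-\varepsilon}\sup_Lf^*+Ck^{-n/2}$. Hence $|f|_x\le f^*=o(1)$ on $\supp u$, which contradicts \eqref{coerc}.
\end{proof}

\begin{proposition}\label{kernel}
Let $u\in C_c^\infty(\Omega)$, let $L\subset\Omega$ be compact, and let $A,B>0$. For large $k$ and $|t|\le A\delta_k$ we have $Z_k(t)\ne0$, and uniformly for $z,w\in L$:
\begin{enumerate}
\item[(i)] $P_t(z,z)=\pi^{-n}\det[\partial\bar\partial\phi_t(z)]+O(k^{-3/4})$;
\item[(ii)] $P_t(z,w)=(1+O(k^{-1/3}))\mu(z)e^{-k\Phi_t(z,w)}$ if $|z-w|\le B\delta_k$;
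\item[(iii)] $|P_t(z,w)|\le k^{C-B|z-w|/\delta_k}$, where $C$ may depend on $A$ and $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim is Proposition \ref{free} with $\psi=0$ and $s$ large. We may assume $L\supset\supp u$. Fix $w\in L$ and put $f=k^{-n}K_t(\cdot,w)e^{-k\phi_t(w)/2}$. The left side of \eqref{rep} is then $|P_t(z,w)-\widetilde P_t(z,w)|$. By \eqref{submean}, $S_z(f)\le k^C\|f\|_x$ with $C$ independent of $s$. So for any $N$, taking $s$ large,
\begin{equation}\label{PP}
|P_t(z,w)-\widetilde P_t(z,w)|\le k^{-N}\|f\|_x .
\end{equation}
With $N=1$, this and (c) give $|f|_x\le k^C+k^{-1}\|f\|_x$ on $L$. Moreover $|B_t(f,f)|=k^{-n}|f|_x(w)\le\|f\|_x$. Hence $\|f\|_x\le k^C$ by \eqref{coerc}. Now use \eqref{PP} again with $N$ large. Since $|e^{-k\Phi_t}|\ge k^{-C}$ for $|z-w|\le B\delta_k$, (i) and (ii) follow from (a) and (b).

For (iii), take $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ and $\eta=1$ on $L$. Put $L'=\supp\eta$ and
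\[
f^*(z)=|f|_x(z)\exp\big(Bk\delta_k\,\eta(z)|z-w|\big).
\]
The function $\eta(z)|z-w|$ is Lipschitz, uniformly in $w$. Therefore $S_z(f)$, multiplied by the exponential above, is at most $k^C\sup_{U_z}f^*$, with $C$ independent of $s$. Apply \eqref{rep} and (c) on $L'$ with $s$ large. We get $f^*(z)\le k^C+k^{-1}\sup_{U_z}f^*$ for $z\in L'$. On $U_z\setminus L'$ we have $f^*=|f|_x\le k^C$. Thus $\sup_{L'}f^*\le k^C$, which is (iii) because $k\delta_k=\log k/\delta_k$.
\end{proof}

\begin{remark}\label{unif}
The constants above depend on $\phi$ only through finitely many derivatives and a lower bound for the Levi form on a compact set. So they are uniform over the weights $\phi+x_0u$, when $x_0$ runs through a compact interval on which these weights lie in $SPSH(\Omega)$.
\end{remark}

\section{Perturbations of the test function}

We give two constructions. The first creates a zero as early as Proposition \ref{free} allows.

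\begin{definition}\label{Gam}
Let $D\Subset\Omega$ be a smoothly bounded domain and $s\ge2$ an integer. We denote by $C^s_0(D)$ the closure in the $C^s$ norm of the real functions in $C_c^\infty(D)$. For $u\in C_0^s(D)$, let $\Gamma(u)$ be the supremum of $(\len\gamma)^{-1}\int_\gamma\alpha$ over nonconstant piecewise smooth closed curves $\gamma$ in $D$.
\end{definition}

The last assertion of the next lemma is a version of the inf-max formula of \cite{CIPP98}.

\begin{lemma}\label{mane}
$\Gamma$ is a continuous norm on $C_0^s(D)$, and the supremum may be restricted to smooth embedded curves. For every $\Gamma'>\Gamma(u)$ there is $0\le\psi\in C_c^\infty(\Omega)$ with $|\alpha-d\psi|<\Gamma'$ on $\overline D$.
\end{lemma}

\begin{proof}
Clearly $\Gamma$ is a seminorm bounded by $\sup|\alpha|$. If $\Gamma(u)=0$, then $\alpha$ is exact on $D$. So $u$ is pluriharmonic there, and it vanishes by the maximum principle.

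Approximate a closed curve by a polygon in general position, and split the polygon at its double points into simple ones. For one of these the ratio is at least that of the whole polygon. Rounding its corners proves the second claim.

For the last claim, let $\psi_0(z)$ be the supremum of $\int_\sigma\alpha-\Gamma(u)\len\sigma$ over paths $\sigma$ in $D$ from a fixed point to $z$. It is finite, as one sees by closing up $\sigma$ with a fixed return path. For a segment $\sigma\subset D$ from $z$ to $z'$ we have $\psi_0(z')-\psi_0(z)\ge\int_\sigma\alpha-\Gamma(u)\len\sigma$. Hence $\psi_0$ is locally Lipschitz and $|\alpha-d\psi_0|\le\Gamma(u)$ almost everywhere. Compose $\psi_0$ with a diffeomorphism $C^1$-close to the identity that maps $\overline D$ into $D$, and mollify. The result is smooth and satisfies the required bound near $\overline D$. Finally add a constant and cut off.
\end{proof}

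\begin{proposition}\label{loop}
Let $0\ne u\in C_c^\infty(D)$ and $A>\sqrt{s-1}/\Gamma(u)$. There are real $v_k\in C_c^\infty(D)$ with $\|v_k\|_{C^s}\to0$ such that $r_k(u+v_k)<A\delta_k$ for all large $k$.
\end{proposition}

\begin{proof}
We place small bumps along a nearly optimal curve, spaced so that the operator of Lemma \ref{rel} is close to a cyclic shift.

Choose a smooth embedded closed curve $\gamma$ in $D$, of unit speed and length $l$, and a number $0<\varepsilon<1/4$, such that
\[
\beta<A\Gamma_0,\qquad\text{where}\quad \Gamma_0=\frac1l\int_\gamma\alpha,\quad \beta=\sqrt{s-1+2(2n+s+1)\varepsilon}.
\]
Put $J=\lfloor l/(\beta\delta_k)\rfloor$ and $z_j=\gamma(jl/J)$ for $j\in\mathbb Z/J\mathbb Z$. Let $V_j$ be the Euclidean ball of radius $r=k^{-1/2-\varepsilon}$ about $z_j$. These balls are disjoint. Fix a nonzero smooth $\chi\ge0$ supported in the unit ball, and put
\[
v_k=k^{-\varepsilon}r^s\sum_j\chi\big((z-z_j)/r\big).
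\]
Then $\|v_k\|_{C^s}=O(k^{-\varepsilon})$. We consider
\[
t=i\frac{\beta}{\Gamma_0}\delta_k(1+\omega),\qquad |\omega|<\omega_0,\qquad \theta=\re\omega,
\]
where $\omega_0>0$ is fixed so that $\beta(1+\omega_0)<A\Gamma_0$ and $\beta^2\omega_0<\varepsilon/8$. By Proposition \ref{kernel} and Lemma \ref{rel}, $Z_k(t;u+v_k)/Z_k(t;u)=\det[I+\mathcal K]$, where $\mathcal K$ acts on $\bigoplus L^2(V_j)$ and
\[
b=e^{-ktv_k}-1=-(1+o(1))ktv_k.
\]
The kernel $k^nb(w)$ on $V_i\times V_j$ has Hilbert--Schmidt norm comparable to
\begin{equation}\label{size}
k^nr^{2n}\cdot k|t|k^{-\varepsilon}r^s=k^{-\beta^2/2+o(1)}.
\end{equation}

Let $\psi_j=\int_0^{jl/J}(\alpha(\dot\gamma)-\Gamma_0)$, which is $J$-periodic in $j$. On $V_j$ put
\[
W(z)=\exp\big(ky\psi_j-ik\im\partial\phi_{z_j}(z-z_j)\big).
\]
We replace $\mathcal K$ by $W\mathcal KW^{-1}$, which has the same determinant and trace. Consider its block on $V_j\times V_{j+m}$, where $|m|\le J/2$.

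Since $\gamma$ is embedded, $|z-w|\ge c|m|\delta_k$ on this block, while $|W(z)/W(w)|\le k^{C|m|}$. By Proposition \ref{kernel}(iii) with $B$ large, there is $m_0$ independent of $k$ such that the block has Hilbert--Schmidt norm at most $k^{-|m|}$ for $|m|>m_0$. We take $m_0\ge1$.

For $|m|\le m_0$ we use Proposition \ref{kernel}(ii). On $V_j\times V_{j+m}$,
\[
d\Phi_t=i\im\partial\phi_{z_{j+m}}(dw)-i\im\partial\phi_{z_j}(dz)+O(\delta_k).
\]
The two main terms are cancelled by $W(z)/W(w)$, and $k\delta_kr\le k^{-\varepsilon/2}$. So the block has kernel $c_{j,m}k^nb(w)(1+O(k^{-\varepsilon/2}))$ with a constant $c_{j,m}$. Moreover
\[
\alpha_{z_j}(z_{j+m}-z_j)=\psi_{j+m}-\psi_j+m\Gamma_0l/J+O(\delta_k^2),
\]
and $l/J\sim\beta\delta_k$. Thus $|c_{j,m}|=k^{\beta^2(m(1+\theta)-m^2/2)+o(1)}$. By \eqref{size}, the block has Hilbert--Schmidt norm
\begin{equation}\label{block}
k^{\beta^2(m\theta-(m-1)^2/2)+o(1)}.
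\end{equation}

Let $\mathcal K_0$ be the sum of the rank one blocks $c_{j,1}k^nb(w)$ on $V_j\times V_{j+1}$, and let $\mathcal R=\mathcal K-\mathcal K_0$. Summing the above bounds over $m$, and using $\beta^2|\theta|<\varepsilon/8$ and $\beta\ge1$, we obtain $\|\mathcal R\|\le k^{-\varepsilon/4}$ and $\|\mathcal R\|_{HS}^2\le J$. Also $\tr\mathcal R=\tr\mathcal K=O(J)$ by Lemma \ref{rel}. Therefore
\[
\log|\det[I+\mathcal R]|=\re\tr\mathcal R+O(\|\mathcal R\|_{HS}^2)=O(J).
\]

Let $e_j$ and $f_j$ be the unit vectors obtained by normalizing $1_{V_j}$ and $\bar b1_{V_j}$. Then $|\langle e_j,f_j\rangle|\ge c$ because $\chi\ge0$, and $\mathcal K_0=\sum\sigma_j\langle\cdot,f_{j+1}\rangle e_j$ with $|\sigma_j|=k^{\beta^2\theta+o(1)}$ by \eqref{block}. We have
\[
\det[I+\mathcal K]=\det[I+\mathcal R]\det[I+X],\qquad X_{ij}=\sigma_i\big\langle(I+\mathcal R)^{-1}e_j,f_{i+1}\big\rangle .
\]
The $J\times J$ matrix of these inner products is within $o(1)$, in operator norm, of a weighted cyclic permutation matrix whose weights have moduli in $[c,1]$. So all singular values of $X$ are $k^{\beta^2\theta+o(1)}$. It follows that the functions
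\[
\omega\mapsto\frac1{J\log k}\log\left|\frac{Z_k(t;u+v_k)}{Z_k(t;u)}\right|
\]
are uniformly bounded above on $|\omega|<\omega_0$, and converge to $\beta^2\max(\re\omega,0)$ wherever $\re\omega\ne0$.

Suppose that $Z_k(t;u+v_k)$ had no zero in this disk for infinitely many $k$. The corresponding functions would be harmonic, and a subsequence would have a harmonic limit by Harnack's theorem. But $\max(\re\omega,0)$ is not harmonic.
\end{proof}

The second construction makes the trivial bound $|Z_k(t)|\le Z_k(x)$ nearly an equality. We measure the loss in that bound by
\[
d_k(t)=\log Z_k(x)-\log|Z_k(t)|\ge0 .
\]
The idea is that rounding $kyu$ to multiples of $2\pi$ removes all cancellation. The next lemma transfers this information to much smaller perturbations.

\begin{lemma}\label{cartan}
There are absolute constants $c,C>0$ with the following property. Let $N\ge1$, and let $\Psi$ be entire with $|\Psi|\le e^N$ on $|\zeta|\le10$ and $|\Psi(i)|\ge1/2$. Then the integral of $|\Psi|^{-c/N}$ over any diameter of the unit disk is at most $C$.
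\end{lemma}

\begin{proof}
By Jensen's formula, $\Psi$ has at most $C_1N$ zeros $\zeta_j$ in $|\zeta-i|<4$. Divide by their Blaschke product for this disk, and apply Harnack's inequality to the zero-free quotient. We get $|\Psi(\zeta)|\ge e^{-CN}\prod|\zeta-\zeta_j|$ for $|\zeta-i|\le2$. Take $c=1/(2C_1)$ and use H\"older's inequality.
\end{proof}

\begin{proposition}\label{lower}
Let $0\ne u_0\in C_c^\infty(\Omega)$ be real, let $I$ be a compact interval, and let $A_k\to\infty$. Every $C^\infty$ neighborhood of $u_0$ contains a real $u$, supported in $\supp u_0$, such that for all large $k$
\begin{equation}\label{low}
\frac1{|Q|}\int_Qd_k(t)\,dx\,dy\le A_k\,k^n\log k
\end{equation}
for every measurable $Q\subset\Pi_k:=\{x\in I,\ |y|\le2k\}$ of area $|Q|\ge1/k$.
\end{proposition}

\begin{proof}
Put $\hat u=u_0/\|u_0\|_\infty$ and $q_m=\mathsf T_m(\hat u)-\mathsf T_m(0)$, where $\mathsf T_m$ is the Chebyshev polynomial of degree $m$. Then $q_m$ is supported in $\supp u_0$, $|q_m|\le2$, and $\|q_m\|_{C^j}\le C_jm^{2j}$ by Markov's inequality for polynomials.

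Write $M=k^{2n+4}$. Choose positive $\nu_m$ increasing to infinity so slowly that $\nu_M=o(A_k)$, and put $\epsilon_m=\epsilon m^{-\nu_m}$. We take
\[
u=u_0+\sum_{m\ge1}a_mq_m,
\]
with $a_m$ independent and uniform on $[0,\epsilon_m]$. For small $\epsilon$, all these functions lie in the given neighborhood, and they are bounded in $C^2$. Each has the form $g(\hat u)$, where $g(0)=0$ and $g$ is uniformly Lipschitz on $[-1,1]$.

We claim that for some $c>0$, all large $k$ and all nonzero $t\in\Pi_k$, the mean $\mathbf E$ over the coefficients satisfies
\begin{equation}\label{moment}
\mathbf E\,Y\le\frac{CM}{\epsilon_M\,k|t|},\qquad Y=Y(t;u)=\exp\big(ck^{-n}d_k(t)\big).
\end{equation}
Fix the $a_m$ with $m>M$. Cut the box $\prod_{m\le M}[0,\epsilon_m]$ into boxes with sides in $[\epsilon_M/2,\epsilon_M]$. It suffices to bound the mean of $Y$ over one such box $\mathcal C$, whose points we identify with functions $u$. Two functions in $\mathcal C$ differ by at most $2M\epsilon_M\le k^{-n-4}$. Fix one of them, $u_*=g_*(\hat u)$.

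Divide $[1,2)\subset\mathbb R/2\pi\mathbb Z$ into $k^{n+1}$ equal arcs. For one of them, $E$, the set $\{z:kyu_*(z)\in E\}$ has measure at most $Ck^{-n-1}$. Let $\vartheta$ be the continuous $2\pi$-periodic function that vanishes at $0$, has slope $1$ off $E$, and is affine on $E$. Then $|\vartheta|\le2\pi$, and $e^{i\vartheta(\sigma)}=e^{i\sigma}$ off $E$.

The function $\vartheta(kyg_*)$ on $[-1,1]$ vanishes at $0$ and has Lipschitz constant at most $Ck^{n+3}$. By Jackson's theorem, it is within $Ck^{n+3}/M=Ck^{-n-1}$ of a real polynomial of degree at most $M$ that vanishes at $0$. This polynomial is bounded, and so are its Chebyshev coefficients. We obtain
\[
v=\sum_{m=1}^Mw_mq_m,\qquad |w_m|\le C,\qquad\|v-\vartheta(kyu_*)\|_\infty\le Ck^{-n-1}.
\]
Adding $2k^{-n-1}q_1$ if necessary, we may assume $\|v\|_\infty\ge k^{-n-1}$. By construction, every $u\in\mathcal C$ satisfies
\[
\int_\Omega|e^{i(v-kyu)}-1|\,d\lambda\le Ck^{-n-1}.
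\]

Fix $u\in\mathcal C$. With $\E_x$ tilted by this $u$, put
\[
\Psi(\zeta)=\E_x\,e^{\langle\zeta v-ikyu,\Lambda_k\rangle}.
\]
By \eqref{tilt}, $|\Psi(i)|\ge1/2$, and $|\Psi|\le e^{Ck^n}$ on $|\zeta|\le10$. If $\sigma$ is real and $u+\sigma v\in\mathcal C$, then $|\sigma|\le k^{-3}$, and so $|kt\sigma|\le1$. For such $\sigma$,
\[
Z_k(t;u+\sigma v)=Z_k(x;u)\Psi(-kt\sigma),\qquad Z_k(x;u+\sigma v)\le e^{Ck^n}Z_k(x;u),
\]
the latter again by \eqref{tilt}. Lemma \ref{cartan} now gives, for a suitable $c$,
\[
\int_{\{\sigma:\,u+\sigma v\in\mathcal C\}}Y(t;u+\sigma v)\,d\sigma\le\frac{C}{k|t|}.
\]
This holds on every chord of $\mathcal C$ in the direction $(w_m)$. Parametrize the chords by their points of entry. A face orthogonal to the $m$th axis has measure at most $2\operatorname{vol}(\mathcal C)/\epsilon_M$, and the corresponding Jacobian is $|w_m|\le C$. Summing over the faces proves \eqref{moment}.

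Integrating \eqref{moment} gives $\mathbf E\int_{\Pi_k}Y\,dx\,dy\le CM/\epsilon_M$. By the Borel--Cantelli lemma, almost surely $\int_{\Pi_k}Y\,dx\,dy\le k^2M/\epsilon_M$ for all large $k$. For such $u$, Jensen's inequality yields
\[
\frac{c}{k^n|Q|}\int_Qd_k\,dx\,dy\le\log\frac{k^3M}{\epsilon_M}=O(\nu_M\log k)=o(A_k\log k).\qedhere
\]
\end{proof}

\section{Main Results}

Given $u\in C_c^\infty(\Omega)$, call a compact interval $I\ni0$ \emph{admissible for $u$} if $\phi+xu\in SPSH(\Omega)$ for all $x\in I$. Thus $u$ is $\phi$-admissible exactly when $[0,1]$ is admissible for $u$. The condition is stable under small enlargements of $I$, and under $C^2$-small changes of $u$ with support in a fixed compact set.

By \cite{Eum24}, the polynomial in \eqref{eum} satisfies $F'(t)=-\pi^{-n}\int u\det[\partial\bar\partial\phi_t]\,d\lambda$. Integration by parts shows that, for $u\ne0$ and $x\in I$,
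\[
F''(x)=\frac1{(n-1)!}\int_\Omega du\wedge d^cu\wedge(dd^c\phi_x)^{n-1}>0 .
\]
We first extend \eqref{eum} off the real axis.

\begin{theorem}\label{strip}
Let $0\ne u\in C_c^\infty(\Omega)$, let $I$ be admissible for $u$, and let $A>0$. For large $k$, the function $Z_k$ has no zeros within distance $A\delta_k$ of $I$, and uniformly there
\[
k^{-n-1}\log Z_k(t)=F(t)+O(k^{-3/4}).
\]
Moreover, uniformly for $x\in I$ and $|y|\le A\delta_k$,
\begin{equation}\label{gauss}
d_k(t)=\big(\tfrac12+o(1)\big)F''(x)\,y^2k^{n+1}.
\end{equation}
\end{theorem}

\begin{proof}
For $x_0\in I$, the quotient $Z_k(x_0+t)/Z_k(x_0)$ is the Laplace transform for the weight $\phi_{x_0}$. Apply Proposition \ref{kernel}(i) and \eqref{logder} to this weight, using Remark \ref{unif}. We find that within distance $2A\delta_k$ of $I$ there are no zeros, and
\[
k^{-n-1}(\log Z_k)'=F'+O(k^{-3/4}).
\]
Integration from $0$ gives the first formula. By Cauchy's estimate,
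\begin{equation}\label{second}
k^{-n-1}(\log Z_k)''=F''+O(k^{-1/4})
\end{equation}
within distance $A\delta_k$ of $I$. Since $(\log Z_k)'(x)$ is real, Taylor's formula in $y$ gives \eqref{gauss}.
\end{proof}

Next we show that $A$ cannot be replaced by any sequence tending to infinity that is independent of $u$. Zeros are counted with multiplicity.

\begin{theorem}\label{weyl}
Let $0\ne u_0\in C_c^\infty(\Omega)$, let $I$ be a nondegenerate interval admissible for $u_0$, and let $A_k\to\infty$. Every $C^\infty$ neighborhood of $u_0$ contains a function $u\in C_c^\infty(\Omega)$ for which $I$ is admissible and the following holds. For any disks $Q_k\subset\{x\in I,\ |y|\le k\}$ of radius at least $A_k\delta_k$, we have for large $k$
\begin{equation}\label{meanlow}
\frac1{|Q_k|}\int_{Q_k}\log\frac{|Z_k(t)|}{Z_k(x)}\,dx\,dy\ge-A_kk^n\log k,
\end{equation}
and
\begin{equation}\label{count}
\#\{t\in Q_k:Z_k(t)=0\}=(1+o(1))\frac{k^{n+1}}{2\pi}\int_{Q_k}F''(x)\,dx\,dy .
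\end{equation}
Furthermore, $k^{-n-1}\log|Z_k(t)|\to F(\re t)$ in $L^1_{loc}$ of the strip $\{\re t\in I\}$, and every point of the strip is a limit of zeros of $Z_k$.
\end{theorem}

\begin{proof}
Decreasing $A_k$ strengthens the statement, so assume $A_k\le\log k$. Let $I'$ be admissible for $u_0$ and contain $I$ in its interior. Take $u\neq0$ from Proposition \ref{lower} for the interval $I'$, so close to $u_0$ that $I'$ is admissible for $u$. Then \eqref{meanlow} is a case of \eqref{low}. Also $k^{-n-1}d_k\to0$ in $L^1_{loc}$ by \eqref{low}, which with Theorem \ref{strip} gives the convergence to $F(\re t)$.

Let $Q_k$ have center $t_k$ and radius $\rho_k$. Fix a nonzero smooth $\eta\ge0$ supported in a sufficiently small neighborhood of the closed unit disk, and put $\eta_k(t)=\eta((t-t_k)/\rho_k)$. Since $\log|Z_k(t)|=\log Z_k(x)-d_k(t)$,
\[
2\pi\sum_{Z_k(t)=0}\eta_k(t)=\int\eta_k(t)\,(\log Z_k)''(x)\,dx\,dy-\int d_k\,\Delta\eta_k\,dx\,dy .
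\]
By \eqref{second}, the first integral is $(1+o(1))k^{n+1}\int\eta_kF''\,dx\,dy$. This is at least $ck^{n+1}\rho_k^2\ge cA_k^2k^n\log k$. Since $d_k\ge0$ and $|\Delta\eta_k|\le C\rho_k^{-2}$, the second integral is $O(A_kk^n\log k)$ by \eqref{low}, and so it is negligible. Approximating the indicator of the unit disk by such $\eta$ from above and below proves \eqref{count}. The last assertion follows by taking $Q_k$ fixed.
\end{proof}

Finally we determine the constant for the first zero.

\begin{theorem}\label{first}
Let $D$, $s$ and $\Gamma$ be as in Definition \ref{Gam}. Every nonzero $u\in C^s_0(D)$ satisfies
\[
\liminf_{k\to\infty}\sqrt{\frac{k}{\log k}}\;r_k(u)\ge\frac{\sqrt{s-1}}{\Gamma(u)},
\]
and equality holds for all $u$ in a dense $G_\delta$ subset of $C_0^s(D)$.
\end{theorem}

\begin{proof}
If $A\Gamma(u)<\sqrt{s-1}$, then Lemma \ref{mane} provides a function $\psi$ satisfying the hypothesis of Proposition \ref{free}. This proves the inequality.

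For $N\in\mathbb N$, let $\mathcal U_N$ be the set of nonzero $u\in C_0^s(D)$ such that
\[
r_k(u)\Gamma(u)<\big(\sqrt{s-1}+1/N\big)\delta_k\quad\text{for some }k\ge N.
\]
The entire function $Z_k(\,\cdot\,;u)$ depends continuously on $u$ and equals $1$ at $0$. So $r_k$ is upper semicontinuous by Hurwitz's theorem, and $\mathcal U_N$ is open. By Proposition \ref{loop} and the continuity of $\Gamma$, the closure of $\mathcal U_N$ contains every nonzero element of $C_c^\infty(D)$. Hence $\mathcal U_N$ is dense. By Baire's theorem $\bigcap_N\mathcal U_N$ is a dense $G_\delta$ set, and equality holds on it.
\end{proof}

\begin{remark}
The examples in Theorem \ref{weyl} are random series, and we do not claim that the zeros approach the real axis for every smooth $u$. Likewise, equality in \eqref{sharp} cannot hold for every $u$, since the lower limit is infinite for smooth $u$ by Proposition \ref{kernel}.
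\end{remark}

\end{document}
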